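\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{bm,braket,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nop}{\boldsymbol{N}}
\newcommand{\Xop}{\boldsymbol{X}}
\newcommand{\Uop}{\boldsymbol{U}}

\begin{document}

\title{A Hudson Theorem for Tomograms: Every Non-Gaussian Pure State\\ of a Bosonic Mode Is Multimodal in Some Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homodyne detection describes a continuous-variable quantum state by ordinary probability densities, its tomograms. Hudson's theorem recognizes Gaussian pure states by the sign of the Wigner function, a test that cannot be applied to tomograms, which are never negative. We prove that a single-mode pure state is Gaussian if and only if all its ideal tomograms are unimodal. No assumption on energy, smoothness or tails is needed. For single-mode pure states of finite mean photon number we prove more. Every non-Gaussian one has a tomogram with an exact zero between two peaks, which settles a conjecture of Wassner, Davis, Cerf, Chabaud and Arzani. The zeros of the tomograms form a bounded set exactly when the stellar rank is finite. For pure states of $m$ modes, Gaussianity is equivalent to unimodality of the joint tomograms along coordinate lines and, given a finite $m$th photon-number moment, to the absence of zeros. As a consequence, every Gaussian mixture model with a fixed number of components is misspecified, at some phases, for every non-Gaussian single-mode pure state.
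\end{abstract}

\maketitle

\par\textit{Introduction.} The state of a continuous-variable (CV) system can be specified entirely by probability density functions (PDFs). For a single bosonic mode, homodyne detection measures the quadrature $\Xop_\theta=\boldsymbol{q}\cos\theta+\boldsymbol{p}\sin\theta$. The PDFs $\W(x|\theta)$ of the outcomes, called tomograms, determine the density operator~\cite{vogel,lvovsky}. The symplectic tomograms of $\mu\boldsymbol{q}+\nu\boldsymbol{p}$ differ from them only by a change of scale~\cite{mancini}. Much of the interest in these measurements comes from non-Gaussian states, which are a resource for CV information processing~\cite{walschaers}.

\par In phase space, non-Gaussian pure states have a qualitative signature. By Hudson's theorem, their Wigner function takes negative values~\cite{hudson,soto}. Equivalently, their Husimi function has a zero~\cite{lutkenhaus}, and the number of these zeros is the stellar rank~\cite{chabaud}. Homodyne detection samples neither function. It samples line integrals of the Wigner function, in which all negativity has been averaged out.

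\par Markovich, Liu and Tura~\cite{mlt} recently proposed to estimate tomograms and states with kernel methods. They argue that non-Gaussian states of interest have multimodal tomograms, and they find numerically that Gaussian mixtures fit the tomogram of a cat state less well than a kernel estimator. Earlier, several standard families of PDFs were shown not to be tomograms at all~\cite{notall}. These examples raise a general question. Is multimodality a feature of particular states, or is it forced by non-Gaussianity?

\par The closest results concern zeros. Cerf \textit{et al.}~\cite{cerf} showed that, given an exponential moment of the photon number, a pure state is non-Gaussian exactly when its wave function has a \emph{complex} zero. Only a \emph{real} zero is a zero of a tomogram. They obtained real zeros for states of finite stellar rank whose complex zeros are either far apart, or simple and unequally divided between the two half-planes. Wassner \textit{et al.}~\cite{wassner} turned real zeros into witnesses of non-Gaussianity, and stated the conjecture that such zeros exist for all non-Gaussian pure states of bounded energy.

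\par In this Letter, we answer the question for all single-mode pure states and prove the conjecture. Detection is ideal throughout. A PDF is \emph{unimodal} if it agrees almost everywhere with a function that is nondecreasing to the left of some point and nonincreasing to its right. It may be unbounded or discontinuous, and it may vanish outside an interval. Every other PDF is called multimodal. Mixtures always have nonnegative weights.

\begin{thm}\label{thm1}(Tomographic Hudson theorem)
For an arbitrary single-mode pure state $\ket{\psi}$, the following are equivalent:
\par\noindent (i) $\ket{\psi}$ is Gaussian;
\par\noindent (ii) $\W(\cdot|\theta)$ is unimodal for a dense set of phases $\theta$;
\par\noindent (iii) for some $k$, $\W(\cdot|\theta)$ is a mixture of at most $k$ Gaussian PDFs for a dense set of phases $\theta$.
\end{thm}

Thus a condition on the shape of the PDFs, which leaves their tails and their dependence on $\theta$ free, singles out a four-parameter family of states. For finite mean photon number we show that the dip between two peaks reaches zero at some phase (Theorem~\ref{thm2}), and that the zeros reveal whether the stellar rank is finite (Theorem~\ref{thm3}). Theorem~\ref{thm4} treats several modes. Theorem~\ref{thm5} gives the statistical consequence for nearly pure states of bounded energy. Complete proofs are in the Supplemental Material.

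\par\textit{Nodes of the Tomogram.} Let $\Nop$ be the number operator, $h_n$ the Hermite functions, and $\ket{\psi}=\sum_n c_n\ket{n}$. The tomogram is $\W(x|\theta)=|u(\theta,x)|^2$, where
\begin{equation}\label{eq:u}
u(\theta,x)=(e^{-i\theta\Nop}\psi)(x)=\sum_{n\ge0}c_ne^{-in\theta}h_n(x).
\end{equation}
To speak about zeros we need pointwise values. We call the state \emph{regular} if the functions $u(\theta,\cdot)$ have versions that are jointly continuous in $(\theta,x)$. Every pure state with $\langle\Nop\rangle<\infty$ is regular. A \emph{node} is a point $x_0$ such that $\W(x_0|\theta)=0$ and both events $x<x_0$ and $x>x_0$ have positive probability. A tomogram with a node is multimodal and is not a mixture of Gaussian PDFs.

\begin{thm}\label{thm2}(Existence of nodes)
A regular single-mode pure state, in particular one of finite mean photon number, is non-Gaussian if and only if one of its tomograms has a node.
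\end{thm}

Finite mean photon number is the weaker of the two energy conditions used in Refs.~\cite{cerf,wassner}, so the conjecture holds under either. By Theorem~5 of Ref.~\cite{wassner}, a state obeying the energy bound of their single-quadrature witness is detected by it whenever a tomogram vanishes at a point. These witnesses therefore detect every non-Gaussian single-mode pure state of finite energy.

\par The stellar function of the state is $F(z)=\sum_nc_nz^n/\sqrt{n!}$. The stellar rank $r$ is the number of its zeros, counted with multiplicity.

\begin{thm}\label{thm3}(Stellar rank from real zeros)
A regular single-mode pure state has finite stellar rank $r$ if and only if the zeros of all its tomograms lie in one bounded interval. In that case, for all large $x$, the curve $\theta\mapsto u(\theta,x)$, $\theta\in[0,2\pi]$, winds exactly $r$ times clockwise around the origin.
\end{thm}

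This is a tomographic counterpart of a result of Abreu \textit{et al.}~\cite{abreu}, who showed that a bounded zero set of the Wigner function forces finite stellar rank.

\par The proofs continue the wave function analytically in the \emph{phase} and keep the outcome $x$ real. The function
\begin{equation}\label{eq:G}
G(x,s)=\sum_{n\ge0}c_nh_n(x)s^n
\end{equation}
is holomorphic for $|s|<1$ and equals $u(\theta,x)$ at $s=e^{-i\theta}$. As $x$ varies, the number $w(x)$ of its zeros in the disc can change only at a zero of a tomogram. Far in the tail, the center of the disc reproduces the stellar function:
\begin{equation}\label{eq:limit}
\lim_{x\to\infty}\frac{G\bigl(x,z/(\sqrt2\,x)\bigr)}{h_0(x)}=F(z).
\end{equation}
If the tomograms have no zeros, $w$ is constant, and so the stellar rank is finite. A Gaussian unitary then makes $G$ a polynomial in $s$ with top coefficient $c_rh_r(x)$. For large $x$ all its $r$ roots are in the disc, while at a zero of $h_r$ its degree drops. This forces $r=0$.

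\par Two more steps lead to Theorems~\ref{thm1} and~\ref{thm2}. First, a tomogram can vanish on a half-line without having a node, and the count $w(x)$ is then lost. We show by a squeezing argument that such a state has a node somewhere. Second, a general state is not regular. We show that unimodality implies regularity, using the reconstruction of the state from the characteristic function (CF) of its tomogram, on which the estimator of Ref.~\cite{mlt} is based.

\par\textit{Multimode States.} For $m$ modes, let $\W(\vec x|\vec\theta)$ be the joint PDF of $m$ homodyne detectors with independently chosen phases, and let $\Nop$ be the total photon number.

\begin{thm}\label{thm4}(Multimode tomographic Hudson theorem)
Let $\ket{\psi}$ be a pure state of $m$ modes.
\par\noindent (a) It is Gaussian if and only if, for every $\vec\theta$, the tomogram $\W(\cdot|\vec\theta)$ is unimodal or zero on almost every line parallel to a coordinate axis.
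\par\noindent (b) If $\langle\Nop^m\rangle<\infty$, its tomograms are continuous, and it is Gaussian if and only if none of them has a zero.
\end{thm}

In particular, a pure state whose joint tomograms are all log-concave, or merely have convex superlevel sets, is Gaussian.

\par\textit{Model Misspecification.} Let $\mathcal M_k$ consist of all unimodal PDFs together with all mixtures of at most $k$ Gaussian PDFs. Write $T$ for the total variation distance and $D$ for the trace distance. An estimator with values in $\mathcal M_k$ has phase-averaged error at least
\begin{equation}
B_k(\boldsymbol\rho)=\frac1\pi\int_0^\pi\inf_{f\in\mathcal M_k}T\bigl(\W(\cdot|\theta),f\bigr)\,d\theta,
\end{equation}
whatever the sample size, even if each phase is fitted separately.

\begin{thm}\label{thm5}(Irreducible model bias)
For all $E,\delta>0$ and $k\ge1$ there is $c>0$ with the following property. If a single-mode state $\boldsymbol\rho$ satisfies $\tr(\boldsymbol\rho\Nop)\le E$ and $\tr(\boldsymbol\rho^2)\ge1-c$, and has trace distance at least $\delta$ from every pure Gaussian state, then $B_k(\boldsymbol\rho)\ge c$.
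\end{thm}

The constant comes from a compactness argument and is not explicit. It cannot be chosen independently of $E$ (Example~\ref{ex1} in the Supplemental Material).

\par\textit{Case Study.} The states used in Ref.~\cite{mlt} illustrate the theorems and their limits. The three-component cat state has finite energy and infinite stellar rank. By Theorem~\ref{thm3}, its tomograms have zeros at arbitrarily large $x$. By Theorem~\ref{thm1}, for every $k$ there is an interval of phases on which its tomogram is not a $k$-component Gaussian mixture. Adding components to the models compared in Ref.~\cite{mlt} therefore never yields a model that is correct at all phases.

\par The kitten state $c_0\ket0+c_1\ket1$, with $c_0,c_1>0$, has
\begin{equation}
\W(x|\theta)\propto|x-\zeta|^2e^{-x^2},\qquad \zeta=-\frac{c_0e^{i\theta}}{\sqrt2\,c_1}.
\end{equation}
It has exactly one node for $\theta\in[0,\pi)$, so Theorem~\ref{thm2} cannot promise more. Since $\partial_x^2\log|x-\zeta|^2\le2/(\operatorname{Im}\zeta)^2$, the tomogram is log-concave whenever $|\sin\theta|\ge\sqrt2\,c_1/c_0$. Taking $c_1$ small and rotating the state shows that no set of phases that fails to be dense modulo $\pi$ suffices in Theorem~\ref{thm1}(ii).

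\par Purity is also needed. The non-Gaussian mixture $(1-p)\ket0\!\bra0+p\ket1\!\bra1$ has $\W\propto(1-p+2px^2)e^{-x^2}$, which is positive and unimodal for $0<p\le1/3$.

\par\textit{Conclusions.} For single-mode pure states, non-Gaussianity is equivalent to multimodality of a directly measured PDF. At finite energy it is also equivalent to the presence of a completely dark fringe. In dynamical terms, Gaussian wave packets are the only finite-energy solutions of the one-dimensional oscillator Schr\"odinger equation that never vanish.

\par We do not settle the finer conjecture of Ref.~\cite{cerf} that, at finite stellar rank, \emph{each} complex zero becomes real at some phase. It also remains open whether one common phase for all modes suffices in Theorem~\ref{thm4}, and how the constant in Theorem~\ref{thm5} depends on $E$ and $\delta$.

\begin{thebibliography}{99}
\bibitem{vogel} K. Vogel and H. Risken, Phys. Rev. A \textbf{40}, 2847 (1989).
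\bibitem{lvovsky} A. I. Lvovsky and M. G. Raymer, Rev. Mod. Phys. \textbf{81}, 299 (2009).
\bibitem{mancini} S. Mancini, V. I. Man'ko, and P. Tombesi, Phys. Lett. A \textbf{213}, 1 (1996).
\bibitem{walschaers} M. Walschaers, PRX Quantum \textbf{2}, 030204 (2021).
\bibitem{hudson} R. L. Hudson, Rep. Math. Phys. \textbf{6}, 249 (1974).
\bibitem{soto} F. Soto and P. Claverie, J. Math. Phys. \textbf{24}, 97 (1983).
\bibitem{lutkenhaus} N. L\"utkenhaus and S. M. Barnett, Phys. Rev. A \textbf{51}, 3340 (1995).
\bibitem{chabaud} U. Chabaud, D. Markham, and F. Grosshans, Phys. Rev. Lett. \textbf{124}, 063605 (2020).
\bibitem{mlt} L. Markovich, X. Liu, and J. Tura, \textit{Nonparametric learning non-Gaussian quantum states of continuous variable systems}, arXiv:2508.06431.
\bibitem{notall} L. A. Markovich, J. Urbanetz, and V. I. Man'ko, \textit{Not all probability density functions are tomograms}, arXiv:2401.11966.
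\bibitem{cerf} S. Cerf, C. Wassner, J. Davis, F. Arzani, and U. Chabaud, \textit{On the complex zeros of the wavefunction}, arXiv:2507.23468.
\bibitem{wassner} C. Wassner, J. Davis, S. Cerf, U. Chabaud, and F. Arzani, \textit{Witnessing quantum non-Gaussianity with a single quadrature}, arXiv:2507.23005 (version of July 2026).
\bibitem{abreu} L. D. Abreu, U. Chabaud, N. C. Dias, and J. N. Prata, \textit{Inverse problems for the zeros of the Wigner function}, preprint (2025).
\bibitem{thangavelu} S. Thangavelu, \textit{Lectures on Hermite and Laguerre Expansions} (Princeton University Press, 1993).
\bibitem{garnett} J. B. Garnett, \textit{Bounded Analytic Functions} (Springer, 2007), Chap.~II.
\bibitem{keeltao} M. Keel and T. Tao, Amer. J. Math. \textbf{120}, 955 (1998).
\bibitem{holevo} A. S. Holevo, \textit{Probabilistic and Statistical Aspects of Quantum Theory} (Edizioni della Normale, 2011), Chap.~5.
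\bibitem{stein} E. M. Stein, \textit{Harmonic Analysis} (Princeton University Press, 1993), Chap.~VIII.
\bibitem{holevo2} A. S. Holevo, Theory Probab. Appl. \textbf{48}, 243 (2004).
\end{thebibliography}

\appendix
\onecolumngrid
\begin{center}\large\textbf{Supplemental Material}\end{center}

\section*{S1. Quadrature Wave Functions and the Stellar Representation}

\subsection*{1.1. Regular States}

We use $[\boldsymbol q,\boldsymbol p]=i$, so that $\Xop_\theta=e^{i\theta\Nop}\boldsymbol q\,e^{-i\theta\Nop}$ and $u(\theta+\pi,x)=u(\theta,-x)$. The Hermite functions are $h_n(x)=(\sqrt\pi\,2^nn!)^{-1/2}H_n(x)e^{-x^2/2}$. We need three classical facts~\cite{thangavelu}. The first is the bound $\|h_n\|_\infty\le C(1+n)^{-1/12}$. The second is Mehler's formula on the diagonal,
\begin{equation}\label{eq:mehler}
\sum_{n\ge0}\frac{H_n(x)^2\,t^n}{2^nn!}=\frac{1}{\sqrt{1-t^2}}\exp\Bigl(\frac{2x^2t}{1+t}\Bigr),\qquad0\le t<1.
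\end{equation}
The third is the form of the oscillator propagator. For $\sin\theta\ne0$, with the Fourier integral taken in the $L^2$ sense,
\begin{equation}\label{eq:prop}
|u(\theta,x)|=\frac{1}{\sqrt{2\pi|\sin\theta|}}\left|\int\exp\Bigl(\frac{iy^2\cot\theta}{2}-\frac{ixy}{\sin\theta}\Bigr)\psi(y)\,dy\right|.
\end{equation}

If $\langle\Nop\rangle<\infty$, then
\begin{equation}\label{eq:unif}
\sum_n|c_n|\,\|h_n\|_\infty\le C\Bigl(\sum_n(1+n)|c_n|^2\Bigr)^{1/2}\Bigl(\sum_n(1+n)^{-7/6}\Bigr)^{1/2}<\infty .
\end{equation}
The series \eqref{eq:u} then converges uniformly, and the state is regular.

Now let $\psi$ be any regular state. The Fourier coefficient $(2\pi)^{-1}\int_0^{2\pi}u(\theta,x)e^{in\theta}d\theta$ equals $c_nh_n(x)$ for $n\ge0$ and vanishes for $n<0$. This holds for almost every $x$, and hence for every $x$ by continuity. So $G(x,\cdot)$ in \eqref{eq:G} is the Poisson integral of a continuous function. It extends continuously to the closed disc, with $G(x,e^{-i\theta})=u(\theta,x)$.

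If $u(\theta,x)\neq0$ for all $\theta$, then $G(x,\cdot)$ has a finite number $w(x)$ of zeros in the disc, counted with multiplicity. By the argument principle, $w(x)$ is the number of clockwise turns of $u(\cdot,x)$ around the origin. It is unchanged by any continuous deformation of this curve that avoids the origin.

\subsection*{1.2. Gaussian Covariance}

A Gaussian unitary is a product of displacements, rotations and squeezings, up to a phase. Scaling the parameters of the factors joins it to the identity by a continuous path.

\begin{lemma}\label{lem:cov}
Let $\Uop$ be a Gaussian unitary. Define $\lambda>0$, $\theta'$ and $d$, as functions of $\theta$, by $\Uop^\dagger\Xop_\theta\Uop=\lambda\Xop_{\theta'}+d$. Then
\begin{equation}\label{eq:cov}
u_{\Uop\psi}(\theta,x)=\omega(\theta,x)\,\lambda^{-1/2}\,u_\psi\Bigl(\theta',\frac{x-d}{\lambda}\Bigr),\qquad|\omega|=1 .
\end{equation}
The functions $\lambda,\theta',d,\omega$ are jointly continuous in $\theta$, $x$ and the parameter of a continuous path of such unitaries.
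\end{lemma}

\begin{proof}
The unitary $\boldsymbol V=e^{-i\theta\Nop}\Uop e^{i\theta'\Nop}$ satisfies $\boldsymbol V^\dagger\boldsymbol q\boldsymbol V=\lambda\boldsymbol q+d$. So does $(\boldsymbol A\chi)(x)=\lambda^{-1/2}\chi((x-d)/\lambda)$. Hence $\boldsymbol V\boldsymbol A^\dagger$ is a Gaussian unitary commuting with $\boldsymbol q$. It is therefore multiplication by $\omega=\omega_0e^{i(\kappa_1x+\kappa_2x^2)}$, with $|\omega_0|=1$ and real $\kappa_1,\kappa_2$. Applying $\boldsymbol V$ to $e^{-i\theta'\Nop}\psi$ gives \eqref{eq:cov}. The numbers $\lambda,\theta',d,\kappa_1,\kappa_2$ are continuous functions of $\theta$ and of the affine symplectic map of $\Uop$. Strong continuity of $\boldsymbol V\boldsymbol A^\dagger$ then gives the continuity of $\omega_0$.
\end{proof}

The map $\theta\mapsto\theta'$ is a homeomorphism of the circle. Gaussian unitaries therefore preserve regularity, the existence of nodes, and boundedness of the zero set.

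\subsection*{1.3. From the Tail of the Tomogram to the Stellar Function}

Put $a_n(x)=H_n(x)/(2x)^n$. For $|z|<\sqrt2\,x$, the definition of $h_n$ gives
\begin{equation}\label{eq:scaled}
\frac{G\bigl(x,z/(\sqrt2\,x)\bigr)}{h_0(x)}=\sum_{n\ge0}c_n\,a_n(x)\frac{z^n}{\sqrt{n!}} .
\end{equation}

\begin{lemma}\label{lem:tail}
For every $R>0$ we have $\sum_n|a_n(x)-1|^2R^{2n}/n!\to0$ as $x\to\infty$. Consequently, the limit \eqref{eq:limit} holds uniformly over $|z|\le R$ and over all unit vectors $\psi$.
\end{lemma}

\begin{proof}
For each $n$, $a_n(x)\to1$. Equation \eqref{eq:mehler} with $t=R^2/(2x^2)$ gives
\begin{equation}
\sum_n a_n(x)^2\frac{R^{2n}}{n!}=\frac{e^{R^2/(1+t)}}{\sqrt{1-t^2}}\longrightarrow e^{R^2}=\sum_n\frac{R^{2n}}{n!}.
\end{equation}
In $\ell^2$, coordinatewise convergence together with convergence of the norms implies norm convergence. This proves the first claim. The second follows from \eqref{eq:scaled} and the Cauchy--Schwarz inequality.
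\end{proof}

We also use the bound $|F(z)|\le e^{|z|^2/2}$ and the following normal form~\cite{chabaud}. A pure state has finite stellar rank $r$ if and only if it equals $\Uop\sum_{n\le r}c_n\ket n$, with $\Uop$ a Gaussian unitary and $c_r\ne0$. In particular, the states of rank zero are the Gaussian states.

\section*{S2. Zeros of Tomograms}

\subsection*{2.1. Bounded Zero Sets and the Stellar Rank}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Suppose that the zero set is bounded. Then $w(x)$ is defined and equal to a constant $w_\infty$ for all large $x$. Assume that $F$ has more than $w_\infty$ zeros in some disc $|z|<R$. Since $F\not\equiv0$, Lemma~\ref{lem:tail} and Hurwitz's theorem show that, for large $x$, the function $G(x,\cdot)$ has more than $w_\infty$ zeros in $|s|<R/(\sqrt2\,x)<1$. This is impossible, so $r\le w_\infty<\infty$.

Conversely, consider first $\ket\psi=\sum_{n\le r}c_n\ket n$ with $c_r\ne0$. For $n<r$, the ratio $h_n(x)/h_r(x)$ tends to zero as $|x|\to\infty$. Hence
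\begin{equation}\label{eq:top}
\frac{G(x,s)}{c_rh_r(x)}\longrightarrow s^r\qquad\text{uniformly for }|s|\le1 .
\end{equation}
So the zero set is bounded, and $w(x)=r$ for large $x$. A general state of rank $r$ is joined to such a state by a compact path of Gaussian unitaries. By Lemma~\ref{lem:cov}, the zero sets are uniformly bounded along the path. At a fixed large $x$ the winding number is therefore constant along the path, and equals $r$.
\end{proof}

\begin{lemma}\label{lem:finite}
Every pure state of finite stellar rank $r\ge1$ has a tomogram with a node.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cov} we may take $\ket\psi=\sum_{n\le r}c_n\ket n$ with $c_r\neq0$. Let $x_r$ be a real zero of $h_r$, and suppose that $u(\theta,x)\ne0$ for all $\theta$ and all $x\ge x_r$. Then $w$ is constant on $[x_r,\infty)$, and $w=r$ by \eqref{eq:top}. But $G(x_r,\cdot)$ is a nonzero polynomial of degree less than $r$, which is a contradiction. So some $u(\theta,\cdot)$ has a real zero. This function is a nonzero polynomial times a Gaussian, so the zero is a node.
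\end{proof}

\subsection*{2.2. Tomograms That Vanish on a Half-Line}

The results above show that a regular non-Gaussian state has a tomogram with a zero. To obtain a node, we must treat zeros that fill a half-line.

We use the following properties of Hardy spaces on the upper half-plane~\cite{garnett}. If $f\in L^2(0,\infty)$, then $z\mapsto\int_0^\infty e^{izy}f(y)\,dy$ belongs to $H^2$. A nonzero function $g$ in $H^2$ or $H^\infty$ has nonzero boundary values almost everywhere, and
\begin{equation}\label{eq:poisson}
\log|g(i)|\le\int\log|g(\beta)|\,P(\beta)\,d\beta,\qquad P(\beta)=\frac{1}{\pi(1+\beta^2)} .
\end{equation}

\begin{lemma}\label{lem:half}
If the tomograms of a regular pure state have no nodes, then they have no zeros.
\end{lemma}

\begin{proof}
Since there are no nodes, each set $I_\theta=\{x:u(\theta,x)\ne0\}$ is an open interval. Suppose that one of them is not $\mathbb R$. After a rotation, a translation and a dilation, we may assume that
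\begin{equation}
I_0=(-3,b),\qquad3<b\le\infty .
\end{equation}
Then $\psi$ is supported on a half-line. For $\sin\theta\ne0$, Eq.~\eqref{eq:prop} shows that $u(\theta,\cdot)$ is nonzero almost everywhere, so $I_\theta=\mathbb R$. Thus $u(\theta,x)$ can vanish only if $\sin\theta=0$ and $|x|\ge3$.

\emph{Step 1: a constant count of zeros.} For $L\ge1$ let $\psi_L(y)=L^{-1/2}\psi(y/L)$, and let $u_L$ and $G_L$ be the corresponding functions \eqref{eq:u} and \eqref{eq:G}. By Lemma~\ref{lem:cov},
\begin{equation}\label{eq:uL}
u_L(\theta,L\xi)=\omega\,\lambda^{-1/2}\,u\bigl(\theta',L\xi/\lambda\bigr),\qquad\lambda\,(\cos\theta',\sin\theta')=(L\cos\theta,\,L^{-1}\sin\theta).
\end{equation}
Take $\xi\in[1,2]$. If $\sin\theta'=0$, then $\sin\theta=0$ and $L\xi/\lambda=\xi<3$. So \eqref{eq:uL} never vanishes. It is also jointly continuous in $(\theta,L,\xi)$. Hence $G_L(L\xi,\cdot)$ has the same number $w_0$ of zeros in the disc for all $L\ge1$ and $\xi\in[1,2]$.

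\emph{Step 2: Gaussian decay on average.} Put $x=L\xi$, with $L$ large. Lemma~\ref{lem:tail} is uniform in the state, so $|G_L(x,s)|\le Ch_0(x)$ on the circle $|s|=1/(\sqrt2\,x)$. By Jensen's formula, the mean of $\log|G_L(x,\cdot)|$ over the unit circle exceeds its mean over this small circle by at most $w_0\log(\sqrt2\,x)$. Therefore, uniformly in $\xi\in[1,2]$,
\begin{equation}\label{eq:jensen}
\int_0^{2\pi}\log|u_L(\theta,L\xi)|\,d\theta\le-\pi L^2+O(\log L).
\end{equation}
If $|\sin\theta|\le1/2$, then $|\tan\theta'|\le L^{-2}$, $\lambda\le L$, and $1\le L\xi/\lambda\le4/\sqrt3<3$. For these phases, \eqref{eq:uL} and the continuity of $u$ give $|u_L(\theta,L\xi)|\ge cL^{-1/2}$ with $c>0$. They contribute at least $-O(\log L)$ to the integral. So \eqref{eq:jensen} remains true when the integral is restricted to $|\sin\theta|>1/2$.

\emph{Step 3: propagation to the edge of the support.} Put $f(y)=\psi(y-3)$. This function is supported in $[0,\infty)$ and has no zero in $(0,6)$. For $A,B$ in the closed upper half-plane, define
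\begin{equation}
v(A,B)=\int_0^\infty e^{i(Ay^2+By)}f(y)\,dy,
\end{equation}
in the $L^2$ sense when $B$ is real. Applying \eqref{eq:prop} to $\psi_L$ gives, almost everywhere,
\begin{equation}
|u_L(\theta,L\xi)|=\sqrt{\frac{L}{2\pi|\sin\theta|}}\;\bigl|v(L^2\alpha,L^2\beta)\bigr|,\qquad\alpha=\frac{\cot\theta}{2},\quad\beta=-3\cot\theta-\frac{\xi}{\sin\theta}.
\end{equation}
The prefactor is at least $1$ for large $L$. On each of the two arcs where $|\sin\theta|>1/2$, the map $(\theta,\xi)\mapsto(\alpha,\beta)$ is injective. Its Jacobian has modulus $1/(2|\sin\theta|^3)\ge1/2$, and its image lies in $K=[-1,1]\times[-10,10]$. Write $\log^\pm t=\max(\pm\log t,0)$. Integrating the restricted form of \eqref{eq:jensen} over $\xi\in[1,2]$, we get for large $L$
\begin{equation}\label{eq:logminus}
\iint_K\log^-\bigl|v(L^2\alpha,L^2\beta)\bigr|\,d\alpha\,d\beta\ge\frac34L^2 .
\end{equation}

The function $A\mapsto v(A,iL^2)$ is in $H^\infty$, and $B\mapsto v(A,B)$ is in $H^2$ for every real $A$. Two applications of \eqref{eq:poisson} give
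\begin{equation}
\log\bigl|v(iL^2,iL^2)\bigr|\le\iint\log\bigl|v(L^2\alpha,L^2\beta)\bigr|\,P(\alpha)P(\beta)\,d\beta\,d\alpha .
\end{equation}
Since $\log^+|v|\le|v|^2$, Plancherel's theorem in $\beta$ bounds the contribution of $\log^+$ by $2/L^2$. The weight $P(\alpha)P(\beta)$ is bounded below on $K$. Hence \eqref{eq:logminus} yields a constant $\gamma>0$ such that, for all large $L$,
\begin{equation}\label{eq:laplace}
\left|\int_0^\infty e^{-L^2(y^2+y)}f(y)\,dy\right|\le e^{-\gamma L^2}.
\end{equation}

\emph{Step 4: the contradiction.} Substitute $\tau=y^2+y$ and put $g(\tau)=f(y)/(2y+1)$, so that $g\in L^2(0,\infty)$. The integral in \eqref{eq:laplace} is the Laplace transform $\Lambda(z)=\int_0^\infty e^{-z\tau}g(\tau)\,d\tau$ at $z=L^2$. The function $e^{\gamma z}\Lambda(z)$ has exponential type in $\operatorname{Re}z\ge1$. It is bounded on the line $\operatorname{Re}z=1$ and, by \eqref{eq:laplace}, on the ray $[1,\infty)$. The Phragm\'en--Lindel\"of theorem, applied in the two quadrants, shows that it is bounded in the whole half-plane. It is square integrable on the boundary line, so it belongs to $H^2$ of that half-plane. By the Paley--Wiener theorem, $g=0$ almost everywhere on $(0,\gamma)$. This contradicts the fact that $f$ has no zero in $(0,6)$.
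\end{proof}

\subsection*{2.3. Existence of Nodes}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The tomograms of a Gaussian state are Gaussian PDFs and have no nodes. Conversely, let a regular state have no nodes. By Lemma~\ref{lem:half}, its tomograms have no zeros. By Theorem~\ref{thm3}, its stellar rank is finite. By Lemma~\ref{lem:finite}, the rank is zero, so the state is Gaussian.
\end{proof}

\section*{S3. Unimodal Tomograms of Arbitrary Pure States}

\subsection*{3.1. A Bound on the Heights of Tomograms}

The next lemma is a weighted Strichartz estimate. It follows from the standard duality argument (see Ref.~\cite{keeltao}), which we include for completeness.

\begin{lemma}\label{lem:height}
For any $\psi\in L^2(\mathbb R)$, put $S_\psi(\theta)=\|e^{-i\theta\Nop}\psi\|_\infty^2$. Then
\begin{equation}\label{eq:height}
\int_0^{2\pi}\frac{S_\psi(\theta)}{|\sin\theta|^{1/2}}\,d\theta\le C\|\psi\|_2^2,\qquad\lim_{\delta\to0}\;\sup_\vartheta\int_{|\sin\theta|<\delta}\frac{S_\psi(\theta+\vartheta)}{|\sin\theta|^{1/2}}\,d\theta=0 .
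\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:prop}, $\|e^{-i\theta\Nop}\chi\|_\infty\le|\sin\theta|^{-1/2}\|\chi\|_1$. Let $g(\theta,x)$ be bounded and measurable with compact support, and put $b(\theta)=\|g(\theta,\cdot)\|_1$. Expanding the square gives
\begin{equation}
\left\|\int_0^{2\pi}\frac{e^{i\theta\Nop}g(\theta,\cdot)}{|\sin\theta|^{1/4}}\,d\theta\right\|_2^2\le\iint\frac{b(\theta)\,b(\theta')\,d\theta\,d\theta'}{|\sin\theta|^{1/4}\,|\sin(\theta-\theta')|^{1/2}\,|\sin\theta'|^{1/4}} .
\end{equation}
We have $\int_0^{2\pi}|\sin(\theta-\theta')|^{-1/2}|\sin\theta'|^{-3/4}d\theta'\le C|\sin\theta|^{-1/4}$. Schur's test with the function $|\sin\theta|^{-1/2}$ therefore bounds the right-hand side by $C\|b\|_2^2$. The first claim is the dual of this estimate.

For the second claim, write $\psi=\psi_1+\psi_2$, where $\psi_1$ is a finite combination of Fock states and $\|\psi_2\|_2\le\varepsilon$. Then $S_\psi\le2S_{\psi_1}+2S_{\psi_2}$. The function $S_{\psi_1}$ is bounded, so its contribution tends to zero with $\delta$, uniformly in $\vartheta$. The first claim, applied to $e^{-i\vartheta\Nop}\psi_2$, bounds the other contribution by $2C\varepsilon^2$. Since $\varepsilon$ is arbitrary, the limit is zero.
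\end{proof}

\subsection*{3.2. Regularity from the Characteristic Function}

Let $\phi(t;\theta)=\int e^{itx}\W(x|\theta)\,dx$ be the CF of the tomogram. The Weyl inversion formula~\cite{holevo,mlt} reads, in polar coordinates,
\begin{equation}\label{eq:weyl}
\boldsymbol\rho=\lim_{R\to\infty}\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^R\phi(t;\theta)\,e^{-it\Xop_\theta}\,t\,dt\,d\theta ,
\end{equation}
with convergence in the Hilbert--Schmidt norm. For a pure state, $\boldsymbol\rho\ket0=c_0^\star\ket\psi$. When $c_0\ne0$, the wave function is thus, up to a constant, a \emph{linear} function of the tomogram, and it inherits regularity from it. We write $\operatorname{Var}f$ for the variation of a function $f$ on $\mathbb R$.

\begin{lemma}\label{lem:reg}
Let $\ket\psi$ be a single-mode pure state. Suppose that there is $M<\infty$ such that every essentially bounded tomogram of $\ket\psi$ has a version with $\operatorname{Var}\W(\cdot|\theta)\le M\|\W(\cdot|\theta)\|_\infty$. Then $\ket\psi$ is regular.
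\end{lemma}

\begin{proof}
Some coherent state is not orthogonal to $\psi$. A displacement only translates the tomograms, so by Lemma~\ref{lem:cov} we may assume that $c_0\ne0$. Apply \eqref{eq:weyl} to the vacuum and then rotate by $e^{-i\vartheta\Nop}$. This shows that, for every $\vartheta$, the function $u(\vartheta,\cdot)$ is the $L^2$ limit as $R\to\infty$ of
\begin{equation}\label{eq:uR}
u^{(R)}(\vartheta,y)=\frac{1}{2\pi c_0^\star}\int_0^{2\pi}\!\!\int_0^Rt\,\phi(t;\theta+\vartheta)\,e_t(\theta,y)\,dt\,d\theta ,
\end{equation}
where
\begin{equation}
e_t(\theta,y)=(e^{-it\Xop_\theta}h_0)(y)=\exp\Bigl(-ity\cos\theta+\tfrac i2t^2\sin\theta\cos\theta\Bigr)\,h_0(y-t\sin\theta).
\end{equation}
Each $u^{(R)}$ is jointly continuous. It suffices to show that these functions converge uniformly in $\vartheta$ and $|y|\le Y$, for every $Y$.

By Lemma~\ref{lem:height}, $\|\W(\cdot|\theta)\|_\infty=S_\psi(\theta)$ is integrable, and hence finite for almost every $\theta$. For these phases, integration by parts gives $t\,\phi(t;\theta)=i\int e^{itx}\,d\W(x|\theta)$. For $R<R'$ we obtain
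\begin{equation}\label{eq:cauchy}
\bigl|u^{(R')}-u^{(R)}\bigr|(\vartheta,y)\le\frac{M}{2\pi|c_0|}\int_0^{2\pi}S_\psi(\theta+\vartheta)\,J(\theta,y)\,d\theta,\qquad J(\theta,y)=\sup_x\left|\int_R^{R'}e^{itx}e_t(\theta,y)\,dt\right|.
\end{equation}

We claim that $J\le C|\sin\theta|^{-1/2}$, uniformly in $y,R,R'$. Van der Corput's lemma~\cite{stein} states that, on any interval, $|\int e^{i\Phi}g|\le C\kappa^{-1/2}(\|g\|_\infty+\|g'\|_1)$ for a real phase with $|\Phi''|\ge\kappa$. Here $\Phi''=\sin\theta\cos\theta$, and $g(t)=h_0(y-t\sin\theta)$ satisfies $\|g\|_\infty+\|g'\|_1\le3$. This proves the claim when $|\cos\theta|\ge1/2$. Otherwise $|\sin\theta|>1/2$, and $J\le\int|g|\le2\|h_0\|_1$.

By the claim and \eqref{eq:height}, the part of \eqref{eq:cauchy} with $|\sin\theta|<\delta$ is uniformly small when $\delta$ is small. If $|\sin\theta|\ge\delta$ and $|y|\le Y$, then
\begin{equation}
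J(\theta,y)\le\frac1\delta\int_{|y'|\ge\delta R-Y}h_0(y')\,dy' ,
\end{equation}
which tends to zero as $R\to\infty$. Since $S_\psi$ is integrable, the remaining part of \eqref{eq:cauchy} also tends to zero uniformly.
\end{proof}

\subsection*{3.3. Proof of the Tomographic Hudson Theorem}

\begin{lemma}\label{lem:closed}
The set of unimodal PDFs and the set of mixtures of at most $k$ Gaussian PDFs are closed in $L^1(\mathbb R)$.
\end{lemma}

\begin{proof}
From a convergent sequence of unimodal PDFs, extract a subsequence that converges almost everywhere and whose modes converge in $[-\infty,\infty]$. Outside a null set, the limit PDF is nondecreasing to the left of the limiting mode and nonincreasing to its right. That mode is finite, because no PDF is monotone on all of $\mathbb R$.

From a convergent sequence of mixtures, extract a subsequence whose weights converge. The sequence is tight and uniformly integrable. A component whose weight has a positive limit inherits both properties, so its mean and the logarithm of its variance stay bounded. Along a further subsequence, each such component converges to a Gaussian PDF. The other weighted components tend to zero in $L^1$.
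\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Clearly (i) implies (ii) and (iii). Assume (ii) or (iii). The map $\theta\mapsto\W(\cdot|\theta)$ is continuous in $L^1$, because $e^{-i\theta\Nop}\psi$ is continuous in $L^2$. By Lemma~\ref{lem:closed}, the assumed property holds at every phase.

A bounded unimodal PDF $f$ has a version with $\operatorname{Var}f=2\|f\|_\infty$. In a mixture $f$ of $k$ Gaussian PDFs, each weighted component is at most $f$, so $\operatorname{Var}f\le2k\|f\|_\infty$. In both cases the state is regular by Lemma~\ref{lem:reg}. A continuous PDF of either type has no node. By Theorem~\ref{thm2}, the state is Gaussian.
\end{proof}

\section*{S4. Multimode States}

\subsection*{4.1. Conditional States}

Let $m\ge2$ and $\ket\psi=\sum_{\vec n}c_{\vec n}\ket{\vec n}$. A prime now denotes the variables of modes $2,\dots,m$, and we use multi-index notation. Measuring these modes at phases $\theta'$ with outcomes $x'$ leaves the first mode in the unnormalized conditional state
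\begin{equation}\label{eq:cond}
\ket{\psi_{\theta',x'}}=\sum_{n_1,n'}c_{n_1,n'}\,e^{-in'\cdot\theta'}h_{n'}(x')\ket{n_1}.
\end{equation}
For every $\theta'$ it is defined for almost every $x'$. Its tomogram at the phase $\theta_1$ is the slice $x_1\mapsto\W(x_1,x'|\theta_1,\theta')$. Conditional states of the other modes are defined in the same way.

\begin{lemma}\label{lem:cond}
Suppose that, for each mode, the conditional state is a multiple of a Gaussian state, possibly zero, for almost every choice of the other phases and outcomes. Then $\ket\psi$ is Gaussian.
\end{lemma}

\begin{proof}
For an entire function $g$ of one variable, put
\begin{equation}
\mathcal C[g]=g^2g'''-3gg'g''+2(g')^3 .
\end{equation}
Away from the zeros of $g$ this equals $g^3(\log g)'''$. So $\mathcal C[g]\equiv0$ if and only if $g\equiv0$ or $g$ is the exponential of a polynomial of degree at most two. In particular, $\mathcal C$ annihilates the stellar function of any multiple of a Gaussian state.

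For $s'$ in the open unit polydisc, define
\begin{equation}
g(z;x',s')=\sum_{n_1,n'}c_{n_1,n'}\frac{z^{n_1}}{\sqrt{n_1!}}\,h_{n'}(x')\,(s')^{n'} .
\end{equation}
The Hermite functions are uniformly bounded. So, for fixed $z$ and $x'$, the function $g$ and each of its $z$-derivatives have square-summable Taylor coefficients in $s'$. Their restrictions to the torus of radius $\varrho$ converge in $L^2$ as $\varrho\to1$. For almost every $x'$, the limits at $s'=e^{-i\theta'}$ are the stellar function of \eqref{eq:cond} and its derivatives, for almost every $\theta'$. Indeed, both are limits of the same partial sums in $L^2(d\theta'dx')$.

Fix $z$, and let $\mathcal C$ act on this variable. By the hypothesis and H\"older's inequality, for almost every $x'$ the mean of $|\mathcal C[g]|^{2/3}$ over the torus of radius $\varrho$ tends to zero as $\varrho\to1$. These means are nondecreasing in $\varrho$, because $|\mathcal C[g]|^{2/3}$ is subharmonic in each variable $s_j$. Hence $\mathcal C[g]=0$ in the whole polydisc. By continuity this holds for every $x'$.

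Now set $x'=(x,\dots,x)$ and $s_j=z_j/(\sqrt2\,x)$, and let $x\to\infty$. We apply the $\ell^2$ convergence of Lemma~\ref{lem:tail} in each of the modes $2,\dots,m$. It shows that $g$ and its $z$-derivatives converge to the multimode stellar function
\begin{equation}
F(z,z')=\sum_{n_1,n'}c_{n_1,n'}\frac{z^{n_1}(z')^{n'}}{\sqrt{n_1!\,n'!}}
\end{equation}
and its $z$-derivatives. So $\mathcal C[F(\cdot,z')]\equiv0$ for every $z'$. The same argument applies to every mode.

Thus, on each complex line parallel to a coordinate axis, $F$ either vanishes identically or has no zero. If $F$ had a zero, changing one coordinate at a time would give $F\equiv0$. Hence $F=e^Q$ with $Q$ entire. Since $\operatorname{Re}Q(\vec z)\le|\vec z|^2/2$, the Borel--Carath\'eodory inequality on complex lines through the origin shows that $Q$ is a polynomial of degree at most two. So $\ket\psi$ is Gaussian.
\end{proof}

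\subsection*{4.2. Proof of the Multimode Theorem}

\begin{proof}[Proof of Theorem~\ref{thm4}]
The case $m=1$ follows from Theorems~\ref{thm1} and~\ref{thm2}, so let $m\ge2$. The joint tomograms of a Gaussian state are nondegenerate Gaussian PDFs. They are positive, and unimodal on every line. It remains to prove the converse statements.

(a) Fix $\theta'$ and a countable dense set of phases $\theta_1$. For almost every $x'$, the state \eqref{eq:cond} is zero or has unimodal tomograms at all these phases. By Theorem~\ref{thm1}, it is a multiple of a Gaussian state. The same holds for the other modes, and Lemma~\ref{lem:cond} applies.

(b) The moment condition gives $\sum_{\vec n}|c_{\vec n}|^2\prod_j(1+n_j)<\infty$. As in \eqref{eq:unif}, the Hermite series of the joint wave function converges uniformly in $(\vec\theta,\vec x)$, so the tomograms are continuous. The same Cauchy--Schwarz estimate, applied only to the sum over $n'$, shows that \eqref{eq:cond} is defined and has finite mean photon number for every $(\theta',x')$. If no joint tomogram has a zero, then every conditional state is Gaussian by Theorem~\ref{thm2}. Lemma~\ref{lem:cond} applies again.
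\end{proof}

\section*{S5. Stability of the Model Bias}

\begin{proof}[Proof of Theorem~\ref{thm5}]
Suppose that no such $c$ exists. Then there are states $\boldsymbol\rho_j$ that satisfy the energy and distance conditions, with $\tr(\boldsymbol\rho_j^2)\to1$ and $B_k(\boldsymbol\rho_j)\to0$. The set of states with $\tr(\boldsymbol\rho\Nop)\le E$ is compact in trace norm~\cite{holevo2}. So a subsequence converges to a state $\boldsymbol\rho$ that is pure, has finite energy, and is at distance at least $\delta$ from every pure Gaussian state.

At each phase, the total variation between two tomograms is at most the trace distance between the states~\cite{mlt}. Hence $|B_k(\boldsymbol\rho)-B_k(\boldsymbol\rho_j)|\le D(\boldsymbol\rho,\boldsymbol\rho_j)$, and $B_k(\boldsymbol\rho)=0$. The integrand in $B_k(\boldsymbol\rho)$ is continuous in $\theta$, and $\mathcal M_k$ is closed by Lemma~\ref{lem:closed}. So every tomogram of $\boldsymbol\rho$ lies in $\mathcal M_k$ and has no node. This contradicts Theorem~\ref{thm2}.
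\end{proof}

\begin{example}\label{ex1}\normalfont
The energy bound in Theorem~\ref{thm5} cannot be removed. Fix an integer $\ell\ge2$ and put $\theta_j=\pi j/\ell$ for $j=1,\dots,\ell$. Let $g_j$ be the squeezed vacuum whose tomogram has variance $\sigma_j^2/2$, where
\begin{equation}
\sigma_j(\theta)^2=L^{2j}\sin^2(\theta-\theta_j)+L^{-2j}\cos^2(\theta-\theta_j).
\end{equation}
Let $\psi$ be the normalization of $\ell^{-1/2}\sum_jg_j$, and let $L\to\infty$. For two Gaussian wave functions of widths $\sigma$ and $\sigma'$, the integral of the product of their moduli is at most $\bigl(2\sigma\sigma'/(\sigma^2+\sigma'^2)\bigr)^{1/2}$.

At $\theta=\pi/(2\ell)$ we have $L^j/\ell\le\sigma_j\le L^j$ for all $j$. So the $g_j$ are asymptotically orthonormal. Moreover, any pure Gaussian state has overlap $o(1)$ with all but one of them, uniformly in that state. The fidelity of $\psi$ with every pure Gaussian state is therefore at most $1/\ell+o(1)$.

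At any other phase, the same bounds on $\sigma_j$ hold for all but at most one index. Removing that term changes $\psi$ by $\ell^{-1/2}+o(1)$ in norm. The interference terms among the remaining ones tend to zero in $L^1$, uniformly in $\theta$. Every tomogram of $\psi$ is thus within $O(\ell^{-1/2})+o(1)$ in total variation of a mixture of centered Gaussian PDFs, which is unimodal.

Taking first $\ell$ and then $L$ large gives pure states whose distance from every pure Gaussian state is arbitrarily close to $1$, while $B_k$ is arbitrarily small.
\end{example}

\end{document}
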